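# Sharp asymptotics for Gaussian kernel smoothing on log-concave data with a regular spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of high-dimensional ridge regression can be predicted for broad classes of data. For Nadaraya–Watson (NW) smoothing, a corresponding theory has been proposed heuristically for spherical data, by analogy with the random energy model. We prove such a theory for the Gaussian kernel and every log-concave distribution whose covariance spectrum satisfies a regularity condition at an index $k\asymp\log n$. The condition covers well-conditioned data with $n=e^{\alpha d}$ samples, and summable power-law spectra in any dimension $d\ge\log n$. No independence, symmetry or smoothness is assumed. For every Lipschitz target, we determine the law of the prediction and the root mean-squared test error up to $o(\sqrt{\lambda_k})$, where $\lambda_k$ is the $k$-th covariance eigenvalue. This holds for all kernel widths $O(\sqrt{\lambda_k})$, including the nearest-neighbor limit. A finite sample has two effects: it clips the kernel at its upper $1/n$ quantile, and below a critical width it replaces ordinary averaging by Poisson–Dirichlet averaging.

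## I. Introduction

Suppose that an unknown function $f:\mathbb R^d\to\mathbb R$ is observed at points $\mathcal D=\{x_1,\dots,x_n\}$ drawn independently from a distribution $\mu$. The NW estimator with a Gaussian kernel of inverse bandwidth $\beta$ predicts
$$
\hat f(x)=\sum_{i=1}^n\pi_i f(x_i),\qquad 
\pi_i=\frac{e^{-\beta|x-x_i|^2/2}}{\sum_j e^{-\beta|x-x_j|^2/2}} . \tag{1}
$$
We allow $\beta=\infty$, which is the nearest-neighbor rule. We would like to know the law of $\hat f(x)$ at a fresh point $x\sim\mu$, and the resulting mean-squared error.

For ridge regression, the question about the error has a general answer. Under concentration assumptions on the features, a finite sample replaces the ridge by a larger effective ridge, and the test error follows from one scalar equation [2–4]. For the NW estimator, the classical theory gives convergence rates [5,6], but it does not give the leading-order error in high dimension.

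Zavatone-Veth and Pehlevan [1], building on work on associative memories [8], observed that (1) is a Gibbs average in a random energy model (REM) [7]. For spherical data, single-index targets and $n=e^{\alpha d}$, they derived a heuristic pointwise asymptotic. They left the mean-squared error as a conjecture with an undetermined term. They also asked about anisotropic data, about more general targets, and about why direct smoothing performs so much worse than ridge regression.

A general theory faces two obstacles. First, as noted in [1], the energies $|x-x_i|^2/2$ and the labels $f(x_i)$ depend on the same randomness. Second, the weights are sensitive to order-one changes in the energy. The usual way to reach this precision is a sharp large deviation theorem for independent coordinates, which a general distribution does not have.

We overcome both obstacles for log-concave data, under a condition on the covariance spectrum alone. The class includes Gaussians and uniform distributions on convex bodies. Displacement convexity shows that the labels of the nearest neighbors decouple from their distances (Section III). The Poincaré inequality and the slicing theorem give the required precision in the energy at a typical test point (Section IV). The outcome is the law of the prediction (Theorem 1) and the test error (Theorem 9) for all Lipschitz targets. Sections VI and VII make these formulas explicit for single-index targets and treat the training error.

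## II. The clipped kernel

Throughout, $\mu$ is a centered probability measure on $\mathbb R^d$ with a log-concave density. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We fix $A\ge1$ and assume that there is an integer $k\le d$ with
$$
\frac kA\le\log n\le Ak,\qquad 
\sum_{j\le k}\Big(\frac{\lambda_j}{\lambda_k}\Big)^{1/A}+\sum_{j>k}\frac{\lambda_j}{\lambda_k}\le Ak. \tag{2}
$$
For suitable $A$, this holds in each of the following cases:

- $\log n\asymp d$ and $\Sigma$ has bounded condition number, with $k=d$.
- $\lambda_j\asymp j^{-a}$ for some $a>1$ and $d\ge\log n$, with $k=\lfloor\log n\rfloor$.

**We choose the unit of length so that $\lambda_k=1$.** Constants $c,C>0$ depend at most on $A$ unless stated otherwise. We write $\rho(\phi)=\int\phi\,d\rho$, $\mathrm{KL}$ for relative entropy, and $\mathcal W$ for the quadratic Wasserstein distance between two measures or between the laws of two random variables. The variance of a vector is the sum of the variances of its coordinates.

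Fix a test point $x$ and let $H(y)=|y-x|^2/2$. The integrated density of states $p(h)=\mu\{H\le h\}$ is continuous, and it is log-concave by Prékopa's theorem. For $n\ge2$, define $h_n$ and the *condensation threshold* $\beta_c=\beta_c(x)\in(0,\infty)$ by
$$
p(h_n)=1/n,\qquad \beta_c=(\log p)'(h_n+).
$$
Set
$$
\theta=\beta/\beta_c,\qquad \beta_*=\min\{\beta,\beta_c\},\qquad Y=(1-1/\theta)_+ .
$$
The *clipped kernel* defines the probability measure
$$
\nu(dy)\propto\min\{e^{-\beta H(y)},e^{-\beta h_n}\}\,\mu(dy). \tag{3}
$$
For $\beta=\infty$, this means $\mu$ conditioned on $H\le h_n$. None of these objects depends on the training set.

For a real random variable $V$, define
$$
[V]_\theta=\mathbb EV\quad(\theta\le1),\qquad 
[V]_\theta=\frac{\sum_j\Gamma_j^{-\theta}V_j}{\sum_j\Gamma_j^{-\theta}}\quad(\theta>1),
$$
and $[V]_\infty=V_1$. Here $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process on $(0,\infty)$, and the $V_j$ are independent copies of $V$, independent of that process. For $\theta>1$ the weights are Poisson–Dirichlet, and the expected sum of their squares is $1-1/\theta$ [12]. In all cases,
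$$
\mathbb E[V]_\theta=\mathbb EV,\qquad \operatorname{Var}[V]_\theta=Y\operatorname{Var}V. \tag{4}
$$

**Theorem 1.** *Fix $A\ge1$. As $n\to\infty$,*
$$
\mathbb E_{x\sim\mu}\,\mathcal W^2\big(\hat f(x),\,[f(y)]_\theta\big)\to0,
\qquad
\mathbb E_{x\sim\mu}\Big|\mathbb E_{\mathcal D}\sum_i\pi_i^2-Y\Big|\to0,
$$
*where $y\sim\nu$ and both laws are conditional on $x$. The convergence is uniform over all $d$, all log-concave $\mu$ satisfying (2), all $\beta\in[1/A,\infty]$, and all 1-Lipschitz $f$.*

The uniformity in $\beta$ includes the critical window around $\beta_c$. The proof uses the following known results.

**(T1)** Call $\rho$ *$b$-strongly log-concave* if its density is $e^{-b|y|^2/2}$ times a log-concave function. Then $\operatorname{Var}_\rho\phi\le b^{-1}\rho(|\nabla\phi|^2)$ and $\mathcal W^2(\cdot,\rho)\le2b^{-1}\mathrm{KL}(\cdot\|\rho)$. For 1-Lipschitz $\phi$, also $\rho\{|\phi-\rho(\phi)|>t\}\le2e^{-bt^2/2}$ [13].

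**(T2)** For log-concave $\mu$, the functional $\mathrm{KL}(\cdot\|\mu)$ is convex along Wasserstein geodesics [14].

**(T3)** For log-concave $\mu$, a quadratic polynomial $q$ and $s\ge1$, we have $\mu\{|q|>16s^2\}\le\mu\{|q|\ge1\}^s$. This is the comparison lemma of [15, §2], with the extension to log-concave measures given in its §1.

**(T4)** A log-concave density on $\mathbb R^j$ with identity covariance is bounded by $C^j$, with $C$ universal. This is the slicing theorem of Klartag and Lehec [16]; see [17] for its equivalent forms.

**(T5)** A log-concave density on $\mathbb R$ with standard deviation $s$ has maximum between $1/(\sqrt{12}s)$ and $1/s$ [18]. Its mean lies within $\sqrt3s$ of any mode [19].

**(T6)** Under a log-concave measure, the $L^r$ norm of a seminorm is at most $C_r$ times its $L^2$ norm (Borell's lemma; see [17]).

## III. Condensation at a fixed test point

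This section does not use (2), and its constants are universal. Put
$$
U=\beta_c(H-h_n),\qquad M=n\mu,\qquad P(u)=M\{U\le u\}.
$$
The function $P$ is log-concave, with $P(0)=1$ and $P(u)\le e^u$. In an ideal REM we would have $P(u)=e^u$. We measure the departure from this by
$$
\eta=\sum_{j\in\mathbb Z}2^{-|j|}\big(1-e^{-j}P(j)\big).
$$
If $\eta\to0$, then $P(u)\to e^u$ for all real $u$ by log-concavity, and $n\to\infty$ because $P\le n$.

**Proposition 2.** *There is a universal bounded function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that*
$$
\beta_*\,\mathcal W^2\big(\hat f(x),[f(y)]_\theta\big)+\Big|\mathbb E\sum_i\pi_i^2-Y\Big|\le\omega(\eta)
$$
*for every log-concave $\mu$, every $x$, every $n\ge2$, every $\beta\in(0,\infty]$ and every 1-Lipschitz $f$.*

The statement is invariant under dilations, so in this section we rescale to $\beta_c=1$. Then $\beta=\theta$ and $\nabla^2U=I$. Write
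$$
g=\sqrt{\beta_*}\,(f-\nu(f)),\qquad U_i=U(x_i),\qquad U_*=\min_iU_i .
$$
The clipped measure is $\nu=\nu_\theta=e^{-\theta U_+}M/N_\theta$, where
$$
N_\theta=\int_0^\infty\theta e^{-\theta u}P(u)\,du\ge1,\qquad N_\infty=1 .
$$
The normalization $N_\theta$ decreases in $\theta$, and $N_\theta\le\theta/(\theta-1)$ for $\theta>1$.

**Lemma 3.** *We have $\mathbb P(|U_*|>\tau)\le Ce^{-c\sqrt\tau}$ for all $\tau>0$, and*
$$
\nu(g^4)+\mathbb E\sum_i\pi_i\,g(x_i)^4\le C .
$$

*Proof.* A union bound gives $\mathbb P(U_*<-\tau)\le e^{-\tau}$. Since $P(0)-P(-1)\ge1/2$, we have $\mu\{|U|\ge1\}\le1-1/(2n)$. Thus (T3) gives $\mathbb P(U_*>16s^2)\le e^{-s/2}$ for $s\ge1$, which proves the first claim.

Let $\theta'=\min\{\theta,2\}$, and consider the probability measure
$$
\rho\propto\exp(-\theta'U_++\beta_*U_-/2)\,M .
$$
The exponent equals $-\beta_*U/2-(\theta'-\beta_*/2)U_+$, so $\rho$ is $(\beta_*/2)$-strongly log-concave. Because $P(u)\le e^u$, we have $\int_{U\le0}e^{|U|/2}dM\le2$. The normalizing constant of $\rho$ is therefore at most $2N_{\theta'}$. It follows that $\nu_{\theta'}\le2\rho$ and, using $N_2\le2$, that $\nu\le4\rho$.

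By (T1), the set $B=\{\sqrt{\beta_*}|f-\rho(f)|>t\}$ satisfies $\rho(B)\le2e^{-t^2/4}$. This bounds both $\nu(g^4)$ and $\sqrt{\beta_*}|\nu(f)-\rho(f)|$.

Let $a_i=e^{-\theta'(U_i)_+}\in[0,1]$, so that $\mathbb E\sum_ia_i=N_{\theta'}$. Take $\tau\ge16$ and work on the event $|U_*|\le\tau$.

- If $N_{\theta'}\le\tau$, we use $\pi_i\le e^{-\theta'(U_i-U_*)}\le e^{4\tau}a_i$.
- If $N_{\theta'}>\tau$, then $\theta=\theta'<2$ and $\pi_i\le e^{2\tau}a_i/\sum_ja_j$. By Chernoff's bound, $\sum_ja_j\ge N_{\theta'}/2$ except with probability at most $e^{-\tau/8}$.

In either case, $\pi_i\le2\tau e^{4\tau}a_i/N_{\theta'}$ for all $i$, outside an event of probability at most $Ce^{-c\sqrt\tau}$. Hence
$$
\mathbb E\sum_i\pi_i1_B(x_i)\le Ce^{-c\sqrt\tau}+8\tau e^{4\tau-t^2/4}.
$$
Choosing $\tau=t^2/32$ for large $t$ bounds this by $Ce^{-ct}$. Integrating in $t$ finishes the proof. ∎

The next lemma separates labels from energies. Let $\mu^u$ denote $\mu$ conditioned on $U\le u$.

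**Lemma 4.** *Along any sequence with $\eta\to0$, we have $\mathcal W(\mu^{u_0},\mu^{u_1})\to0$ for all fixed $u_0,u_1\in\mathbb R$.*

*Proof.* For fixed $u$ and $t\ge0$,
$$
\mu^u\{u-U>t\}=P(u-t)/P(u)\to e^{-t},
$$
and this tail is eventually at most $2e^{-t}$ for all $t$. Therefore
$$
\mu^u(u-U)\to1,\qquad \mu^u(e^{s(u-U)})\to(1-s)^{-1}\quad(0<s<1). \tag{5}
$$
Let $(y_0,y_1)$ be an optimal coupling of $\mu^{u_0}$ and $\mu^{u_1}$. Let $\rho$ be the law of its midpoint $\bar y$, and let $u=(u_0+u_1)/2$. The parallelogram identity gives
$$
u-U(\bar y)=\tfrac12\big(u_0-U(y_0)\big)+\tfrac12\big(u_1-U(y_1)\big)+\tfrac18|y_0-y_1|^2 .
$$
So $\rho$ is supported on $\{U\le u\}$, and by (5),
$$
\rho(u-U)=1+\tfrac18\mathcal W^2(\mu^{u_0},\mu^{u_1})+o(1). \tag{6}
$$
On the other hand, $\mathrm{KL}(\mu^{u_j}\|\mu)=\log(n/P(u_j))$, so (T2) gives
$$
\mathrm{KL}(\rho\|\mu^u)=\mathrm{KL}(\rho\|\mu)-\log\frac n{P(u)}\le\log\frac{P(u)}{\sqrt{P(u_0)P(u_1)}}\to0 .
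$$
The variational inequality $\rho(\phi)\le\mathrm{KL}(\rho\|\mu^u)+\log\mu^u(e^\phi)$ and (5) now give
$$
\limsup\rho(u-U)\le-s^{-1}\log(1-s).
$$
The right side tends to 1 as $s\downarrow0$. Comparing with (6) proves the lemma. ∎

*Proof of Proposition 2.* Let $\hat g=\sum_i\pi_ig(x_i)$. By Lemma 3 and Jensen's inequality, $\hat g$ and $[g(y)]_\theta$ have bounded fourth moments. This gives the boundedness of $\omega$.

Now take a sequence with $\eta\to0$. It suffices to find a subsequence along which $\hat g$ and $[g(y)]_\theta$ have the same weak limit and $\mathbb E\sum_i\pi_i^2-Y\to0$. We may assume that $\theta\to\theta_\infty\in[0,\infty]$.

*The uncondensed and critical case, $\theta_\infty\le1$.* For each $s>1$, eventually $N_\theta\ge N_s$, and $N_s\to s/(s-1)$. Hence $N=N_\theta\to\infty$. Let $a_i=e^{-\theta(U_i)_+}$. Since $a_i^2\le a_i$, the variables
$$
N^{-1}\sum_ia_i\quad\text{and}\quad N^{-1}\sum_ia_ig(x_i)
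$$
have means 1 and 0, and variances at most $C/N$.

Replacing $a_i$ by the true weight $e^{-\theta U_i}$ changes each variable by at most
$$
e^{2|U_*|}\cdot N^{-1}\sum_i1_{U_i\le0}\,(1+|g(x_i)|).
$$
The first factor is tight. The second has mean $\nu(1_{U\le0}(1+|g|))\le CN^{-1/2}$, because $\nu\{U\le0\}=1/N$. Thus $\hat g\to0$ in probability. Similarly, $\sum_i\pi_i^2\le e^{2|U_*|}/\sum_ia_i\to0$ in probability. Finally, $Y\to0$, and so $[g(y)]_\theta\to0$ by (4).

*The condensed case, $\theta_\infty>1$.* Fix $s\in(1,\theta_\infty)$. Eventually $\theta\ge s$, $\beta_*=1$ and $\mu^0\le\frac s{s-1}\nu$. Along a subsequence, the law of $g$ under $\mu^0$ therefore converges weakly to some law $L$. By Lemma 4, its law under each $\mu^u$ has the same limit.

It follows that the image of $M$ under $(U,g)$ converges weakly to $e^u\,du\otimes L$ on each set $(-\infty,T]\times\mathbb R$. By the Poisson limit theorem, the points $(U_i,g(x_i))$ converge on each such set to the points $(\log\Gamma_j,V_j)$, where the $V_j$ are independent marks with law $L$.

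To remove the cutoff $T$, note that $\pi_i\le e^{sU_*}e^{-sU_i}$ and
$$
\int_{U>T}e^{-sU}dM\le\frac s{s-1}e^{-(s-1)T}. \tag{7}
$$
Since $U_*$ is tight, the total weight above $T$ tends to zero in probability as $T\to\infty$, uniformly along the sequence. So does its contribution to $\hat g$, by Cauchy–Schwarz and Lemma 3.

The continuous mapping theorem now gives $\hat g\Rightarrow[V]_{\theta_\infty}$ with $V\sim L$, and $\mathbb E\sum_i\pi_i^2\to1-1/\theta_\infty$. This includes $\theta_\infty=\infty$, since the limiting energies are almost surely distinct.

The convergence of the image of $M$, together with (7), also shows that the law of $g$ under $\nu$ tends to $L$. The normalized weights $\Gamma_j^{-\theta}/\sum_l\Gamma_l^{-\theta}$ are almost surely continuous in $\ell^1$ for $\theta\in(1,\infty]$. Hence $[g(y)]_\theta$ has the same limit as $\hat g$. ∎

## IV. The density of states at a typical test point

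We now restore the units $\lambda_k=1$, assume (2), and show that $\eta\to0$ for most $x$. Concavity alone allows $\log p$ to have a corner at $h_n$. At a corner, the Gibbs measure would hardly move over a whole interval of temperatures. We show that this cannot happen at a typical point.

For $b>0$, define
$$
F_b(x)=-\log\mu(e^{-bH}),\qquad \mu_{b,x}=e^{F_b(x)-bH}\mu,\qquad I_b(x)=\mathrm{KL}(\mu_{b,x}\|\mu).
$$
Then $F_b=I_b+b\,\mu_{b,x}(H)$, and $F_b$ is increasing and concave in $b$. The Gibbs measure $\mu_{b,x}$ is $b$-strongly log-concave. Its mean $m_b(x)$ and covariance $S_b(x)\preceq b^{-1}I$ satisfy $\nabla m_b=bS_b$.

We need two stability estimates. The two relative entropies between $\mu_{b,x}$ and $\mu_{b,x'}$ sum to $b\langle x-x',m_b(x)-m_b(x')\rangle$. Hence (T1) gives
$$
\mathcal W^2(\mu_{b,x},\mu_{b,x'})\le\langle x-x',m_b(x)-m_b(x')\rangle . \tag{8}
$$
Means differ by at most $\mathcal W$, so in particular $\mathcal W(\mu_{b,x},\mu_{b,x'})\le|x-x'|$.

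Next, if $\rho,\rho'$ have covariances $S,S'\preceq b^{-1}I$, then
$$
\|S-S'\|_{\rm HS}\le2b^{-1/2}\,\mathcal W(\rho,\rho'). \tag{9}
$$
Indeed, for a centered optimal coupling $(y,y')$ we have $S-S'=\mathbb E(y-y')y^\top+\mathbb E\,y'(y-y')^\top$. Pair each term with a matrix of unit Hilbert–Schmidt norm and apply Cauchy–Schwarz.

Finally, (2) and $\log(1+s)\le\min\{s,As^{1/A}\}$ give
$$
\Delta(b):=\log\det(I+b\Sigma)\le A^2k\max\{b,b^{1/A}\}. \tag{10}
$$

**Lemma 5.** *For every $K$ there is $\gamma>0$ with the following property. Suppose two measures with covariances $R$ and $S$ both satisfy $\mathrm{KL}(\cdot\|\mu)\le Kk$. Then $R,S\succeq\gamma\Pi$ for a common orthogonal projection $\Pi$ of rank at least $k/3$.*

*Proof.* Let $\rho$ have covariance $S$, and put $\tilde S=\Sigma^{-1/2}S\Sigma^{-1/2}$. Suppose that $\tilde S\preceq\gamma I$ as a quadratic form on a $j$-dimensional subspace, and project $\Sigma^{-1/2}y$ onto this subspace. The image of $\mu$ has density at most $C^j$ by (T4). The image of $\rho$ has entropy at most $\frac j2\log(2\pi e\gamma)$. By data processing,
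$$
\mathrm{KL}(\rho\|\mu)\ge\tfrac j2\log(c/\gamma). \tag{11}
$$
For $\gamma$ small in terms of $K$, each of $\tilde R$ and $\tilde S$ therefore has fewer than $k/3$ eigenvalues below $\gamma$.

Intersect their two spectral subspaces for $[\gamma,\infty)$ with the span of the top $k$ eigenvectors of $\Sigma$. The intersection has dimension at least $k/3$; let $\Pi_0$ be the projection onto it. Then $R,S\succeq\gamma\Sigma^{1/2}\Pi_0\Sigma^{1/2}$. The nonzero eigenvalues of $\Sigma^{1/2}\Pi_0\Sigma^{1/2}$ are those of $\Pi_0\Sigma\Pi_0$, and so are at least 1. Take $\Pi$ to be the projection onto its range. ∎

**Lemma 6.** *For large $n$:*

1. $\mu(F_b)\le\Delta(4b)$ *for all $b>0$;*
2. $\beta_c(x)\le C$ *for all $x$;*
3. $\mu(\beta_c^{-2})\le C$.

*Proof.* (1) For any $z$, the inequality $|x-y|^2/2\le|x-z|^2+|z-y|^2$ gives $F_b(x)\le b|x-z|^2+F_{2b}(z)$. Hence
$$
\int e^{F_b(x)-2b|x-z|^2}\mu(dx)\le1 .
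$$
Averaging over $z\sim\mathcal N(0,\Sigma)$ yields the decomposition
$$
F_b=\tfrac12\Delta(4b)+Q+\xi,\qquad Q(x)=2b\,x^\top(I+4b\Sigma)^{-1}x,\qquad \mu(e^\xi)\le1. \tag{12}
$$
The claim follows because $\mu(Q)\le\Delta(4b)/2$ and $\mu(\xi)\le0$.

(2) The measure $\rho\propto e^{-U/2}1_{U\le0}\,\mu$ has covariance at most $(2/\beta_c)I$ by (T1). Using $P(u)\le e^u$,
$$
\mathrm{KL}(\rho\|\mu)\le\log n+\tfrac12\int_0^\infty se^{-s/2}ds=\log n+2 .
$$
Applying (11) on the top $k$ eigenvectors of $\Sigma$ gives $\frac k2\log(c\beta_c/2)\le Ak+2$.

(3) We have $p(h)\le n^{-1}e^{\beta_ch}$ and $e^{-F_b}=\int_0^\infty be^{-bh}p(h)\,dh$. Therefore
$$
b\ge2\beta_c\quad\Longrightarrow\quad F_b\ge\log(n/2). \tag{13}
$$
For $b$ below a constant, the first term in (12) is at most $\frac13\log(n/2)$. By (T6), (10) and Markov's inequality with exponent $3A$, the term $Q$ reaches that level with probability at most $Cb^3$. The term $\xi$ does so with probability at most $2n^{-1/3}$. Thus, for all $b>0$,
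$$
\mu\{\beta_c\le b\}\le Cb^3+2n^{-1/3}.
$$
Integrating this tail bound gives $\mu(\min\{\beta_c^{-2},n^{1/3}\})\le C$.

Jensen's inequality gives $F_b\le b(|x|^2+\operatorname{tr}\Sigma)/2$. Taking $b=2\beta_c$ in (13), we get $\beta_c^{-1}\le|x|^2+\operatorname{tr}\Sigma$. Since $\operatorname{tr}\Sigma\le Ck^A$, (T6) gives $\mu(\beta_c^{-4})\le Ck^{4A}$. Therefore
$$
\mu(\beta_c^{-2})\le C+n^{-1/3}\mu(\beta_c^{-4})\le C. \qquad ∎
$$

We come to the main step. If the Gibbs measures at two temperatures were close, both their means and their covariances would be close. Since $\nabla m_b=bS_b$, this would force $m_b$ to be nearly constant, which Lemma 5 rules out.

**Lemma 7.** *Fix $0<b<b'$ and let $D(x)=\mathcal W(\mu_{b,x},\mu_{b',x})$. For each $\varepsilon>0$ there is $\delta>0$ such that $\mu\{D\le\delta\sqrt k\}\le2\varepsilon$ for large $n$.*

*Proof.* Here constants may also depend on $b,b',\varepsilon$. Let $z=x+G$, with $x\sim\mu$ and $G$ an independent standard Gaussian vector. Let $\rho=\mu_{1,z}$ be the conditional law of $x$ given $z$, and let $R$ be its covariance. The measure $\rho$ is 1-strongly log-concave, and $\mathbb E_z\rho=\mu$.

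The Gaussian bound on mutual information, comparison with the best linear estimator, and Lemma 6 give, respectively,
$$
\mathbb E_z\mathrm{KL}(\rho\|\mu)\le\tfrac12\Delta(1),\qquad 
\mathbb E_z\operatorname{tr}R\le\Delta(1),\qquad 
\mathbb E_z\rho(F_b)\le\Delta(4b).
$$
By (10), there is a constant $K$ such that all three quantities are at most $Kk$ with probability at least $1-\varepsilon$. Fix such a $z$.

With $\rho$-probability at least $1/2$, we have $I_b(x)\le F_b(x)\le2Kk$. For such $x$, Lemma 5 gives
$$
\operatorname{tr}(S_bRS_b)\ge\gamma\operatorname{tr}(S_b\Pi S_b)\ge\gamma^3k/3 .
$$
Hence $\rho(\operatorname{tr}(S_bRS_b))\ge ck$.

Let $v=\operatorname{Var}_\rho m_b$, and let $x,x'$ be independent with law $\rho$. By (9), (8) and Cauchy–Schwarz,
$$
\mathbb E\|S_b(x)-S_b(x')\|_{\rm HS}^2\le\frac8b\sqrt{v\operatorname{tr}R}.
$$
For fixed $x'$, the map $x\mapsto m_b(x)-bS_b(x')x$ has derivative $b(S_b(x)-S_b(x'))$. The Poincaré inequality for $\rho$ therefore gives
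$$
b^2\operatorname{tr}\big(S_b(x')RS_b(x')\big)=\operatorname{Var}_x\big(bS_b(x')x\big)\le2v+2b^2\,\mathbb E_x\|S_b(x)-S_b(x')\|^2_{\rm HS}.
$$
Averaging over $x'$ yields $ck\le2v+16b\sqrt{Kkv}$. Hence $v\ge ck$, with a smaller $c$.

Now write
$$
\Big(\frac1b-\frac1{b'}\Big)m_b=\frac{m_{b'}-m_b}{b'}-\Big(\frac{m_{b'}}{b'}-\frac{m_b}b\Big).
$$
The first term on the right has norm at most $D/b'$. The second has derivative $S_{b'}-S_b$, whose Hilbert–Schmidt norm is at most $2b^{-1/2}D$ by (9). A second use of the Poincaré inequality gives $v\le C\rho(D^2)$, so $\rho(D^2)\ge ck$.

By (8), the function $D$ is 2-Lipschitz, and so $\operatorname{Var}_\rho D\le4$. For small $\delta$, Chebyshev's inequality gives $\rho\{D\le\delta\sqrt k\}\le C/k$. Averaging over $z$ finishes the proof. ∎

We record one identity for repeated use. Let $y\sim\mu_{b,x}$, and add to $U(y)$ an independent exponential variable of rate $b/\beta_c$. Direct convolution shows that the sum has the log-concave density
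$$
t\longmapsto\text{const}\cdot P(t)\,e^{-bt/\beta_c}. \tag{14}
$$

**Proposition 8.** *Under (2), $\eta(x)\to0$ in $\mu$-probability as $n\to\infty$, uniformly in $d$ and $\mu$.*

*Proof.* Fix an integer $u\ne0$ and $\varepsilon,\delta\in(0,1)$. By Lemma 6, $\mu\{\beta_c<\delta\}\le C\delta^2$. So it suffices to show that the event
$$
\mathcal B=\{x:\ \log P(u)\le u-\varepsilon,\quad \delta\le\beta_c\le C\}
$$
has vanishing probability.

Let $x\in\mathcal B$, and let $b=\beta_c(1-s\varepsilon/u)$ with $s\in[1/4,1/2]$. The function $\psi(t)=\log P(t)-bt/\beta_c$ is concave and satisfies
$$
\psi(0)=0,\qquad\psi(t)\le s\varepsilon t/u,\qquad\psi(u)\le-\varepsilon/2 .
$$
Concavity gives $\psi(t)\le-\varepsilon t/(2u)$ when $t/u\ge1$. Hence $\psi(t)\le1-\varepsilon|t/u|/4$ for all $t$.

The density (14) is therefore at least $\varepsilon/(8e|u|)$ at zero. By (T5), the variance of $U$ under $\mu_{b,x}$ is at most $(8e|u|/\varepsilon)^2$. Thus $\operatorname{Var}_{\mu_{b,x}}H$ is bounded independently of $n$, on an interval of $b$ contained in $[\delta/2,2C]$ and of length at least $\delta\varepsilon/(4|u|)$.

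Choose a finite grid, independent of $n$ and $x$, that has two points $b<b'$ in every such interval. For these points, (T1) and the sum of the two relative entropies give
$$
\mathcal W^2(\mu_{b,x},\mu_{b',x})\le\frac{b'-b}b\big(\mu_{b,x}(H)-\mu_{b',x}(H)\big)=\frac{b'-b}{b}\int_b^{b'}\operatorname{Var}_{\mu_{t,x}}H\,dt=O(1).
$$
By Lemma 7, this has vanishing probability for each of the finitely many pairs. ∎

*Proof of Theorem 1.* By Proposition 8 and boundedness, $\omega(\eta)\to0$ in $L^2(\mu)$. By Lemma 6, $\beta_*^{-1}\le A+\beta_c^{-1}$ is bounded in $L^2(\mu)$. Both claims follow from Proposition 2 and Cauchy–Schwarz. ∎

## V. Mean-squared generalization error

We now add independent centered noise of variance $\sigma^2$ to the labels. Let $\mathcal E=\mathbb E(\hat f(x)-f(x))^2$, averaged over the test point, the training set and the noise.

**Theorem 9.** *Under the assumptions of Theorem 1, and with the same uniformity,*
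$$
\big|\sqrt{\mathcal E}-\sqrt{\mathcal E_*}\big|\le(1+\sigma)\,o(1),
$$
*where*
$$
\mathcal E_*=\mathbb E_x\Big[\big(\nu(f)-f(x)\big)^2+\Big(1-\frac{\beta_c}\beta\Big)_+\big(\operatorname{Var}_\nu f+\sigma^2\big)\Big]. \tag{15}
$$

*Proof.* Let $\sigma=0$ first. By (4), $\mathcal E_*$ is the mean-squared error of $[f(y)]_\theta$. The claim follows from Theorem 1 and the triangle inequality in $L^2$.

Noise adds $\sigma^2\,\mathbb E\sum_i\pi_i^2$ to $\mathcal E$ and $\sigma^2\,\mathbb E_xY$ to $\mathcal E_*$. By Theorem 1, these additions differ by $\sigma^2o(1)$. ∎

Formula (15) involves only integrals against the data distribution. The bias is that of a population smoother with a clipped kernel. The variance is negligible up to the threshold, and then grows to the full variance of a single label as $\beta\to\infty$.

## VI. Single-index target functions

To compute with these formulas, it helps to replace the clipped measure by a Gibbs measure and to characterize $\beta_c$ through relative entropy.

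**Proposition 10.** *Let $s^2=1+\beta_c^2\operatorname{Var}_{\mu_{\beta_c,x}}H$. For every $x$,*
$$
|I_{\beta_c}(x)-\log n|\le Cs,\qquad 
\beta_*\,\mathcal W^2(\nu,\mu_{\beta_*,x})\le2\log(1+\sqrt{12}\,s).
$$
*Under (2), $\mu(s^2)\le Ck$ for large $n$. In particular,*
$$
I_{\beta_c}(x)=\log n+O_{\mathbb P}\big(\sqrt{\log n}\big). \tag{16}
$$

*Proof.* Let $Z_t=M(e^{-tU})$. At $b=\beta_c$, the density (14) is $P(t)e^{-t}/Z_1$. It has a mode at zero, maximum $1/Z_1$, standard deviation $s$, and mean $1+\mu_{\beta_c,x}(U)$. By (T5),
$$
1\le Z_1\le\sqrt{12}\,s,\qquad|\mu_{\beta_c,x}(U)|\le1+\sqrt3\,s .
$$
The first bound follows because $I_{\beta_c}=\log n-\mu_{\beta_c,x}(U)-\log Z_1$.

The density of $\nu$ with respect to $\mu_{\beta_*,x}$ is at most $Z_{\min\{\theta,1\}}/N_\theta$. For $\theta<1$ we have $Z_\theta\le N_\theta+Z_1$. So in all cases the density is at most $1+Z_1$, and (T1) gives the second bound.

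Finally, the Poincaré inequality and Lemma 6(2) give $s^2\le1+2\beta_c\,\mu_{\beta_c,x}(H)\le1+2F_C(x)$. Now apply Lemma 6(1). ∎

**Corollary 11.** *Make the assumptions of Theorem 1. Let $\Pi$ be a deterministic orthogonal projection of rank $j\ge k$, and draw $w\sim\mathcal N(0,\Pi/j)$ independently. Let $f(y)=g(\langle w,y\rangle)$ with $g$ 1-Lipschitz. Then*
$$
\mathbb E_{w,x}\,\mathcal W^2\Big(\hat f(x),\ \big[g(\langle w,m_{\beta_*}(x)\rangle+\tau\zeta)\big]_\theta\Big)\to0,
$$
*where $\zeta\sim\mathcal N(0,1)$, $\tau^2=\operatorname{tr}(\Pi S_{\beta_*}(x))/j$, and the laws are conditional on $w$ and $x$.*

*Proof.* Apply Theorem 1 to $f/|w|$, noting that $\mathbb E|w|^2=1$. By Jensen's inequality, $\mathcal W([V]_\theta,[V']_\theta)\le\mathcal W(V,V')$. It therefore remains to approximate the law of $\langle w,y\rangle$.

Projecting an optimal coupling shows that replacing $\nu$ by $\mu_{\beta_*,x}$ costs at most $\mathcal W^2(\nu,\mu_{\beta_*,x})/j$ on average over $w$. The average of this over $x$ tends to zero, by Proposition 10 and Lemma 6.

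The last step is the argument of Sudakov and of Diaconis and Freedman [23]. For $y\sim\mu_{\beta_*,x}$, let $\xi=\sqrt{\beta_*}\,\Pi(y-m_{\beta_*})$, and let $\xi'$ be an independent copy. By (T1),
$$
\mathbb E|\xi|^2\le j,\qquad\operatorname{Var}|\xi|^2\le4j,\qquad\mathbb E\langle\xi,\xi'\rangle^2\le j .
$$
Given $\xi,\xi'$, the pair $(\langle w,\xi\rangle,\langle w,\xi'\rangle)$ is Gaussian with covariance $\beta_*\tau^2I+O_{\mathbb P}(j^{-1/2})$. Computing the mean and variance over $w$ of bounded Lipschitz test functions shows that the law of $\langle w,\xi\rangle$ given $w$ approaches $\mathcal N(0,\beta_*\tau^2)$ weakly, in probability.

The fourth moments are bounded on average, so $\mathbb E_w\mathcal W^2\to0$ for these two laws, uniformly in $x$. Dividing by $\beta_*$ and using Lemma 6 finishes the proof. ∎

The estimator thus evaluates a blurred link function at the point $m_{\beta_*}(x)$. We work out two cases.

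**The ball.** Let $\mu$ be uniform on the ball of radius $\sqrt d$, and let $\log n/d\to\alpha>0$. Take $\Pi=I$, and fix $\beta$ and $g$. This is the log-concave counterpart of the spherical model of [1].

For a typical $x$, the pair $(t,q)=(\langle x,y\rangle/d,|y|^2/d)$ has exponential rate $\frac12\log(q-t^2)$ under $\mu$, on $t^2<q\le1$. Under $\mu_{b,x}$, Laplace's method shows that it concentrates at the maximizer of the concave function $\frac12\log(q-t^2)+bt-bq/2$. This maximizer is $(r,1)$, where $r/(1-r^2)=b$.

Hence, to leading order, $m_b(x)=rx$, $\tau^2=1-r^2$, and $I_b=-\frac d2\log(1-r^2)$. Equation (16) then recovers the parameters of [1]:
$$
\beta_c\to e^{2\alpha}\sqrt{1-e^{-2\alpha}},\qquad 
r_*=\min\Big\{\frac{\sqrt{1+4\beta^2}-1}{2\beta},\ \sqrt{1-e^{-2\alpha}}\Big\}.
$$
Let $Tg(t)=\mathbb E\,g(r_*t+\sqrt{1-r_*^2}\,\zeta)$. With norms in $L^2(\mathcal N(0,1))$, the error averaged over $w$ satisfies
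$$
\mathcal E\to\|g-Tg\|^2+Y\big(\|g\|^2-\|Tg\|^2+\sigma^2\big).
$$
For links homogeneous of degree one and $\sigma=0$, the relative error is written in [1] as $(1-r_*)^2+\delta$, with $\delta$ undetermined. The formula above determines $\delta$ on the ball. For example, $g(t)=t$ gives $\delta=Y(1-r_*^2)$.

**Anisotropic Gaussian data.** Let $\mu=\mathcal N(0,\Sigma)$ satisfy (2). Put $\kappa=1/b$ and $a_j=\lambda_j/(\lambda_j+\kappa)$. In the eigenbasis of $\Sigma$, where $x$ has coordinates $x^{(j)}$,
$$
m_b=\Sigma(\Sigma+\kappa)^{-1}x,\quad S_b=\kappa\Sigma(\Sigma+\kappa)^{-1},\quad 
I_b=\tfrac12\sum_j\Big[-\log(1-a_j)-a_j+a_j^2\frac{(x^{(j)})^2}{\lambda_j}\Big].
$$
For $b\asymp1$, the variance of $I_b$ is $O(k)$. Its mean has derivative at least $\frac12\sum_ja_j^2\ge ck$ with respect to $\log b$. Since $I_b$ increases in $b$, (16) gives $\beta_c\kappa_n\to1$ in probability, where $\kappa_n\asymp\lambda_k$ solves
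$$
2\log n=\sum_j\Big[\log\Big(1+\frac{\lambda_j}{\kappa_n}\Big)-\frac{\kappa_n\lambda_j}{(\lambda_j+\kappa_n)^2}\Big]. \tag{17}
$$
Smoothing therefore applies the usual ridge filter to the test point, with effective ridge $\max\{1/\beta,\kappa_n\}$.

For ridgeless regression with $d>n$, the effective ridge instead solves $n=\sum_j\lambda_j/(\lambda_j+\kappa)$ [2,3]. This accounts for the gap between the two methods. With $n$ samples, regression resolves about $n$ directions, while smoothing resolves about $\log n$. For $\lambda_j\asymp j^{-a}$ with $a>1$ and $d\gg n$, the two effective ridges are of order $n^{-a}$ and $(\log n)^{-a}$ in the original units.

## VII. Training error

On the sphere, the transition to retrieval of the training points appears to lie in the uncondensed phase [1,8]. The corresponding statement holds throughout our class.

**Proposition 12.** *Assume (2). For each $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. For all $x$ outside a set of $\mu$-measure $\varepsilon$, and all $\beta\ge(1-c)\beta_c(x)$, the prediction at the training point $x_1=x$ satisfies*
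$$
\mathbb E[\,1-\pi_1\mid x_1=x\,]\le n^{-c}.
$$

*Proof.* The case $\beta=\infty$ is immediate. Otherwise, $1-\pi_1\le\sum_{i\ge2}e^{-\beta H(x_i)}$, whose conditional mean is at most $ne^{-F_\beta(x)}$.

By Lemma 6 and Proposition 10, there is $\delta>0$ such that, outside a set of measure $\varepsilon$, we have $\beta_c\ge\delta$ and $|I_{\beta_c}-\log n|\le\sqrt k/\delta$. Lemma 5 then gives $\mu_{\beta_c,x}(H)\ge\frac12\operatorname{tr}S_{\beta_c}\ge\gamma k/6$. Hence, for some $c\in(0,1/3)$,
$$
F_{\beta_c}=I_{\beta_c}+\beta_c\,\mu_{\beta_c,x}(H)\ge(1+3c)\log n .
$$
The function $F_b$ is concave and increasing in $b$, with $F_0=0$. Therefore $F_\beta\ge(1-c)F_{\beta_c}\ge(1+c)\log n$. ∎

There is thus a window $(1-c)\beta_c\le\beta\le\beta_c$ with two properties. If $x$ is a training point, the estimator returns its label, noise included. If $x$ is a test point, label noise contributes nothing to the limiting error.

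## VIII. Conclusions

For log-concave data satisfying (2), the REM picture of Gaussian kernel smoothing determines both the law of the prediction and the test error. The sample size enters through a single quantile of the kernel. The threshold is the temperature at which the Gibbs measure lies $\log n$ nats from the data distribution.

Our results have several limits. The errors are additive, of size $o(\sqrt{\lambda_k})$, so they do not resolve targets whose risk is much smaller than $\lambda_k$. The proof of Proposition 2 gives no explicit rate. Other kernel profiles and multimodal data are not covered, and neither is the sphere itself, which is not log-concave.

Besides [1], the closest work is that of Biroli and Mézard [9] on density estimation. They obtain the glass transition and the participation ratios of the weights, assuming a self-averaging, strictly convex limiting free energy. Ben Arous, Bogachev and Molchanov [10] treat sums of random exponentials under tail assumptions on the energy. Concetti and Franchini [11] prove Poisson and Poisson–Dirichlet limits for linear energies of independent spins, and consider labels independent of the energies. Here the required tail behavior and the asymptotic independence of the labels are both derived from log-concavity and (2).

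Several ingredients come from elsewhere. The passage from Poisson energies to Poisson–Dirichlet weights is classical [12,24]. The criterion $\mathrm{KL}\approx\log n$ is the importance sampling threshold of Chatterjee and Diaconis [22]. The decomposition of $\mu$ in Lemma 7 is a single time slice of Eldan's stochastic localization [20]. Entropy comparisons like (11) are used to relate slicing to Gaussian tilts in [21].

## Appendix: Table of notation

| Quantity | This paper | Counterpart in [1] |
|---|---|---|
| Effective dimension | $k\asymp\log n$ | $d$ |
| Energy | $H(y)$ | $-\langle x,x_\mu\rangle$ |
| Condensation threshold | $\beta_c(x)$ | $e^{2\alpha}\sqrt{1-e^{-2\alpha}}$ |
| Renormalized test point | $m_{\beta_*}(x)$ | $r_*x$ |
| Entropy cost | $I_b(x)$ | $-\frac d2\log(1-r^2)$ |
| Clipped measure | $\nu$ | none |
| Limiting mean participation ratio | $Y$ | none |
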